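# Variance Reduction at the Memory Cost of the Weights: Zero-Order SignSGD with an Almost Minimal Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-order (ZO) methods are used to fine-tune large models when memory is scarce. Petrov et al. (2025) proved that `JAGUAR SignSGD` reaches $\mathbb E\|\nabla f\|_1\le\varepsilon$ with $\mathcal O(d^4\varepsilon^{-4})$ function values and $2d+1$ stored reals. Variance-reduced methods need only $\mathcal O(d^{5/2}\varepsilon^{-3})$ values, but store more vectors. We show that the faster rate needs almost no memory beyond the answer itself. Our method, `Rewind SignSGD`, attains it with $\log_2\Gamma+\log_2\log_2\log_2\Gamma+\mathcal O(1)$ bits per parameter, weights included, plus polylogarithmically many bits in total. Here $\Gamma=dL\delta_0/\varepsilon^2$, where $L$ is the smoothness constant and $\delta_0$ is the initial gap. Every method needs $\log_2\Gamma-4$ bits per parameter, however many queries it makes. The method also lowers the accuracy floor caused by oracle noise $\Delta$ from order $d\sqrt{L\Delta}$ to order $d^{3/4}\sqrt{L\Delta}$. Analogous results hold for the Euclidean norm and for the nuclear norm used to analyze Muon.

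## 1 Introduction

Adapting a pre-trained model to a new task amounts to solving

$$f^*:=\inf_{x\in\mathbb R^d}\big\{f(x):=\mathbb E_{\xi\sim\mathcal D}[f(x,\xi)]\big\},$$

where $x$ holds the trainable weights and $\xi$ is a data sample. The objective is non-convex, so the goal is a point with a small gradient.

For large language models, memory is often the limiting resource. ZO methods replace backpropagation by finite differences of the loss and so avoid storing activations. What remains is the weights and the optimizer state, and a single additional vector of the same format doubles this cost.

This suggests a trade-off. Plain ZO SGD can run in place, but its complexity grows as $\varepsilon^{-4}$. Variance reduction gives $\varepsilon^{-3}$ by remembering accurate gradient estimates and earlier iterates. We prove that the trade-off almost disappears when memory is counted in bits.

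## 2 Related Work and Our Contributions

**Memory-efficient ZO methods.** ZO SGD (Ghadimi and Lan, 2013) was implemented in place by Malladi et al. (2023). Cai et al. (2026) add Adam-style moments without storing them. Our starting point is the work of Petrov et al. (2025), who combine sign steps with coordinate momentum. For $\varepsilon\gtrsim d\sqrt{L\Delta}$, their Theorem 1 and Corollary 1 give

$$\mathcal O\left[\frac{d^2L\delta_0}{\varepsilon^2}+\frac{d^4L\delta_0\sigma^2}{\varepsilon^4}\right]\tag{1}$$

oracle calls with $2d+1$ stored reals.

**Variance reduction.** The best ZO rate we know in this setting is that of SPIDER-SZO (Fang et al., 2018) and ZO-SPIDER-Coord (Ji et al., 2019). Its exponent $\varepsilon^{-3}$ is optimal for stochastic first-order oracles in high dimension (Arjevani et al., 2023). If only the expected loss is smooth, ZO methods cannot beat $\varepsilon^{-4}$ (Xia and Yuan, 2026). Gautam et al. (2024) lower the memory of ZO SVRG, but retain a snapshot and its gradient estimate. We build on the nested estimator of Zhou et al. (2018), which stores a point and a gradient estimate at each of $\mathcal O(\log\log(1/\varepsilon))$ levels.

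**Low precision and recomputation.** Optimizer states can be quantized (Dettmers et al., 2022), and full-precision master weights can be removed (Nikdan et al., 2026). De Sa et al. (2018) tie the precision of the iterate to the gradient norm, as we also do. We follow Woodworth and Srebro (2019) in counting the bits kept between queries, and our lower bound refines their observation that representing the answer takes memory.

Several other ingredients are borrowed:

- erasing a value by recomputing it (Bennett, 1973);
- recovering a number from its residue and a noisy copy (Wyner and Ziv, 1976; Davies et al., 2021);
- shifting a grid to make rounding repeatable (Saks and Zhou, 1999; Impagliazzo et al., 2022);
- using dense perturbations to weaken the bias from oracle noise (Risteski and Li, 2016).

**Table 1.** Leading dependence on $d$ and $\varepsilon$ for $\mathbb E\|\nabla f\|_1\le\varepsilon$. Euclidean results are converted using $\|\cdot\|_1\le\sqrt d\|\cdot\|_2$. An additive polylogarithmic term is omitted from our memory bound.

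| Method | ZO calls | Total storage |
|---|---|---|
| ZO SGD, in place | $d^3\varepsilon^{-4}$ | $d$ reals and a seed |
| `JAGUAR SignSGD` | $d^4\varepsilon^{-4}$ | $2d+1$ reals |
| SPIDER-SZO, ZO-SPIDER-Coord | $d^{5/2}\varepsilon^{-3}$ | several real vectors |
| **`Rewind SignSGD`** | $d^{5/2}\varepsilon^{-3}$ | $d(\log_2\Gamma+\log_2\log_2\log_2\Gamma+\mathcal O(1))$ bits |
| **Any method** (Theorem 3) | unlimited | at least $d(\log_2\Gamma-4)$ bits |

### 2.1 Our Contributions

- We improve (1) to the variance-reduced rate, with no logarithmic loss, using memory that exceeds the minimum by a triply logarithmic number of bits per parameter (Theorem 1, Corollary 1, Theorem 3). To our knowledge, no earlier method attains this rate with $(1+o(1))$ times the minimal memory.
- We show that a constant excess per parameter suffices for the rate $\varepsilon^{-3-c}$, for every fixed $c>0$.
- We need only mean-squared smoothness, and we tolerate oracle noise larger by a factor of order $\sqrt d$ than in (1).
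- We obtain the corresponding results for matrix parameters (Theorem 2, Corollary 2).

## 3 Main results

### 3.1 Preliminaries

**Notations.** For $p\in\{1,2\}$ we write $|v|_p:=d^{-1/p}\|v\|_p$ and $(v,w):=\langle v,w\rangle/d$. Thus $|v|_1\le|v|_2\le\|v\|_\infty$. For a random vector $V$, put $[\![V]\!]:=(\mathbb E|V|_2^2)^{1/2}$.

Scalar operations act coordinatewise. The map $\operatorname{trunc}$ rounds toward zero, $\operatorname{round}_\gamma$ rounds to a nearest multiple of $\gamma$, and $\operatorname{clip}_U$ projects onto $[-U,U]$. We start at $x^0=0$ and assume $f(0)-f^*\le\delta_0$.

**Assumption 1 (Mean-squared smoothness).** Each $f(\cdot,\xi)$ is continuously differentiable, $\mathbb E\nabla f(x,\xi)=\nabla f(x)$, and for all $x,y$,
$$\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_2^2\le L^2\|x-y\|_2^2.$$

**Assumption 2 (Bounded variance).** For all $x$, $\mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|_2^2\le\sigma^2$.

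**Assumption 3 (Bounded oracle noise).** The oracle returns $\hat f(x,\xi)$, and $\mathbb E|\hat f(x,\xi)-f(x,\xi)|^2\le\Delta^2$ for all $x$.

These follow from the assumptions of Petrov et al. (2025). By Jensen's inequality, $f$ is $L$-smooth.

One real number can encode many, so we measure memory in bits.

**Definition 1.** An *$M$-bit method* has a state of $M$ bits and works in rounds. In each round the state determines at most four points. The values $\hat f(\cdot,\xi)$ at these points are revealed for one fresh sample $\xi$. The next state is computed from the old state, these values and fresh randomness. The output is a function of the final state. The rules may depend on $d,L,\sigma,\Delta,\delta_0$ and the tuning parameters, but not on $f$.

In particular, the iterate is part of the state. Past samples cannot be revisited, and past random choices are lost unless they are stored.

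**Units.** Given a smoothing parameter $\tau>0$, we work with $F(x,\xi):=f(\tau x,\xi)/(L\tau^2)$, and define $F(x)$ and $\hat F$ in the same way. Put

$$\bar\sigma:=\frac{\sigma}{\sqrt dL\tau},\qquad\bar\Delta:=\frac{\Delta}{L\tau^2},\qquad\bar\delta:=\frac{\delta_0}{dL\tau^2}.$$

Then $F$ has smoothness constant $1$, gradient variance at most $d\bar\sigma^2$, oracle noise at most $\bar\Delta$, and initial gap at most $d\bar\delta$.

### 3.2 Zero-Order SignSGD with a Rewindable Gradient Estimator

**Parameters.** We choose an integer horizon $T$, an epoch length $K=2^\kappa\le T$ with integer $\kappa\ge1$, and an integer depth $1\le J\le1+\log_{3/2}\kappa$. Set $b_0=0$ and $V_0=\bar\sigma+\bar\Delta+3$. For $0\le j\le J$ define

$$
\begin{aligned}
&b_j=\lceil\kappa(2/3)^{J-j}\rceil\quad(j\ge1),&&K_j=2^{-b_j}K,&&H_j=4^jK_j,\\
&V_j=3\cdot4^jK_{j-1}+2\bar\Delta+5\quad(j\ge1),&&B_j=\lceil144\cdot64^jV_j^2\rceil,&&r_j=32(b_j+j+1),
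\end{aligned}
$$

$$h_j=2^{-\min\{j,\lceil\log_2J\rceil\}},\qquad U=\Big\lceil d\big(\sqrt{2\bar\delta}+5T+\bar\sigma+\bar\Delta+2\big)^2\Big\rceil .$$

The numbers $K=K_0\ge\dots\ge K_J=1$ are powers of two. Also $2^{-j}\le h_j\le\max\{2^{-j},1/J\}$, so $\sum_jh_j\le3$.

**Finite differences.** Let $u$ be uniform on $\{\pm1\}^d$, and let $u^{i\pm}$ be $u$ with entry $i$ set to $\pm1$. Define

$$\hat Z_i(y):=\tfrac12\big[\hat F(y+u^{i+},\xi)-\hat F(y+u^{i-},\xi)\big],\qquad\phi(y):=\lfloor\operatorname{clip}_U\hat Z(y)\rfloor,\qquad g(y):=\mathbb E\phi(y).$$

**Levels.** The method has anchors $y_0,\dots,y_J$, where $y_J$ is the current iterate. It estimates the terms of

$$g(y_J)=g(y_0)+\sum_{j=1}^J\big(g(y_j)-g(y_{j-1})\big).\tag{2}$$

Put $\psi_0=\phi(y_0)$ and $\psi_j=\phi(y_j)-\phi(y_{j-1})$, with the same $(\xi,u)$ in both terms. Sampling one coordinate of $\psi_j$ takes one round.

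A *reading* of level $j$ at coordinate $i$ draws $4r_j+1$ independent averages, each of $B_j$ fresh copies of $(\psi_j)_i/h_j$. It returns the order statistics $q^-\le q^0\le q^+$ of ranks $r_j+1$, $2r_j+1$ and $3r_j+1$.

**Offsets.** For $a\in\mathbb R^d$, let $\operatorname{off}_j(a)$ be the smallest $\theta\in2^{-j}\mathbb Z\cap[0,1)$ that minimizes the number of indices $i$ with

$$a_i+\theta\in\mathbb Z+[-2^{-j-1},2^{-j-1}).\tag{3}$$

It can be found in one pass over $a$ with $2^j$ counters.

**Recording and recalling.** We store only the sum $v$ of the rounded terms of (2). To replace a term, we estimate it again from fresh samples and subtract it. A short checksum $(R,\rho)$ makes this subtraction exact with high probability. Both subroutines use the offset $\theta_j$ of their level.

> **Record**$(j,i)$. Take a reading and put $w=\lfloor q^-+\theta_j\rfloor$. Store $R_{j,i}=\lfloor q^++\theta_j\rfloor-w$ and $\rho_{j,i}=w\bmod(R_{j,i}+1)$. Return $w$.
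>
> **Recall**$(j,i)$. Take a new reading. Return the largest integer $w'\le\lfloor q^0+\theta_j\rfloor$ with $w'\equiv\rho_{j,i}\pmod{R_{j,i}+1}$.

**Algorithm 1** (`Rewind SignSGD` for $p=1$, `Rewind SGD` for $p=2$)

*Initialization.* Set $x^0=0$, $\gamma_{-1}=1$ and $\Lambda_0=0$. Draw $\nu$ uniformly from $\{0,\dots,T-1\}$. Iteration $0$ opens an epoch.

*For* $t=0,1,2,\dots$:

1. If $t$ opens an epoch, reset $\lambda_t=0$ and $v=0$, and put $I_t=\{0,\dots,J\}$. Otherwise put $I_t=\{j:\lfloor\lambda_t/K_j\rfloor\ne\lfloor\lambda_{t-1}/K_j\rfloor\}$.
2. For $j\in I_t$, in increasing order:
   - Choose a new anchor. If $j=J$, it is $y_J=x^t$. Otherwise it is $y_j=H_j\lfloor x^t/H_j+\vartheta_j\rfloor$, where $\vartheta_j=\operatorname{off}_j(x^t/H_j)$.
   - Take a *pilot* reading of level $j$ at every coordinate. The new offset $\theta_j$ is $\operatorname{off}_j$ of the vector of pilot medians $q^0$.
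3. For $i=1,\dots,d$:
   - Unless $t$ opens an epoch, subtract $\sum_{j\in I_t}h_j\,\mathrm{Recall}(j,i)$ from $v_i$. Use the anchors, offsets and checksums in force at iteration $t-1$.
   - Add $\sum_{j\in I_t}h_j\,\mathrm{Record}(j,i)$ to $v_i$, using the updated anchors and offsets.
4. Call the result $v^t$ and put $G_t=|v^t|_p$. Let $\gamma_t$ be the largest power of two not exceeding $\max\{1,G_t/128\}$. Put $s^t=\operatorname{sign}(v^t)$ if $p=1$, and $s^t=\operatorname{trunc}(v^t/(64\gamma_t))$ if $p=2$.
5. If $\Lambda_t+\gamma_t>\nu$, **return** $\hat x=\tau x^t$.
6. Set $x^{t+1}=\operatorname{round}_{\gamma_t}(x^t)-\gamma_ts^t$, $\ \Lambda_{t+1}=\Lambda_t+\gamma_t$ and $\lambda_{t+1}=\lambda_t+\gamma_t$.
7. Say that $t$ *overflows* if $G_t>512\gamma_{t-1}$, or if $|R_j|_1>16\cdot2^{-j}$ for some $j\in I_t$. Iteration $t+1$ opens an epoch if $t$ overflows or $\lambda_{t+1}\ge K$.

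The storage format is given in Appendix A.3. The *full run* is the algorithm with line 5 removed, continued as long as $\Lambda_t<T$. Our first result controls its estimation error.

**Lemma 1.** Let Assumptions 1–3 hold, let $\bar\Delta\le\sqrt d$, and let $p\in\{1,2\}$. If $n_{\rm ep}$ is the number of epochs of the full run, then

$$\mathbb E\,n_{\rm ep}\le\frac{6T}K,\qquad\mathbb E\sum_{t:\Lambda_t<T}|v^t-\nabla F(x^t)|_2^2\le1944\,T.$$

**Discussion.** A recursive estimator that is rounded after every step carries up to $K$ rounding errors. Here an exact recall removes a term together with its rounding error, so only $J+1$ such errors are present at a time. A mesh of order $1/J$ is therefore fine enough for $v$.

**Theorem 1.** Let Assumptions 1–3 hold, let $\tau\ge d^{-1/4}\sqrt{\Delta/L}$, and put $\alpha=(2/3)^{J-1}$. Then `Rewind SignSGD` has the following properties.

(a) Its output satisfies
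$$\mathbb E\|\nabla f(\hat x)\|_1\le\frac{8\delta_0}{\tau T}+10^4\,dL\tau.$$

(b) Its expected number of oracle calls is
$$\mathcal O\left[dT\left(\frac{\bar\sigma^2}K+K^{1+2\alpha}+\bar\Delta^2\log^{13}K\right)\right].$$

(c) It is an $M$-bit method with
$$M=d\big(\log_2T+\log_2J+\mathcal O(1)\big)+\mathcal O(\log^3U).$$

All hidden constants are absolute, and (c) holds on every execution.

To tune the method, put $C_0=2\cdot10^4$ and

$$\Gamma=\frac{dL\delta_0}{\varepsilon^2},\qquad S=\frac{\sqrt d\,\sigma}\varepsilon,\qquad\eta=\frac{d^2L\Delta}{\varepsilon^2},\qquad\ell=\log(2+d+\Gamma+S).$$

We assume $\Gamma\ge1/2$, since otherwise $\|\nabla f(0)\|_1\le\sqrt{2dL\delta_0}\le\varepsilon$.

**Corollary 1.** Let $\varepsilon\ge C_0d^{3/4}\sqrt{L\Delta}$. Take $\tau=\varepsilon/(C_0dL)$ and $T=\lceil16C_0\Gamma\rceil$, and let $K$ be the largest power of two not exceeding $\min\{T,S+2\}$. Then $\mathbb E\|\nabla f(\hat x)\|_1\le\varepsilon$. For $\eta\le1$, which is the noise range of (1), the costs are as follows.

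**Full depth**, $J=1+\lfloor\log_{3/2}\kappa\rfloor$. The expected number of calls and the memory are

$$\mathcal O\left[\frac{d^2L\delta_0}{\varepsilon^2}+\frac{d^{5/2}L\delta_0\sigma}{\varepsilon^3}+\frac{d^2\sigma^2}{\varepsilon^2}\right],$$

$$M\le d\big(\log_2\Gamma+\log_2\log_2\log_2(4+\Gamma)+\mathcal O(1)\big)+\mathcal O(\ell^3).$$

**Fixed depth**, $J=\min\{J_0,1+\lfloor\log_{3/2}\kappa\rfloor\}$ for an integer $J_0\ge1$. They are

$$\mathcal O\Big[d\,\Gamma(1+S)^{1+2(2/3)^{J_0-1}}+dS^2\Big],\qquad M\le d\big(\log_2\Gamma+\log_2J_0+\mathcal O(1)\big)+\mathcal O(\ell^3).$$

For $\eta>1$, both statements hold with $\mathcal O[d\,\Gamma\eta^2\log^{13}(2+S)]$ additional calls.

**Discussion.** In this notation, (1) reads $d\Gamma+d^2\Gamma S^2$, while the full-depth bound is $d\Gamma+d\Gamma S+dS^2$. Ours is never larger in order, and it is smaller by a factor $dS$ when $1\le S\le\Gamma$.

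The estimator fits into so little memory because it shares its budget with the iterate. When $|v|_p$ is of order $\gamma$, the estimator needs $\log_2\gamma$ more bits per coordinate. Line 6 then places the iterate on a grid that is $\gamma$ times coarser, which frees the same number of bits.

The result has limitations. We use four evaluations per sample, whereas `JAGUAR SignSGD` uses two, and we move the weights once per sweep over the coordinates. The absolute constants are very large, and we report no experiments.

**Remark 1.** A nonzero starting point needs no separate copy. Rounding it to $\mathbb Z^d$ in the rescaled units raises $\bar\delta$ to at most $2\bar\delta+1/4$. The proofs then apply with distances measured from the rounded point $x^0$, and $\log_2T$ in (c) becomes $\log_2(T+|x^0|_1)$.

### 3.3 Euclidean and Matrix Criteria

With $p=2$, the same estimator controls a stronger criterion.

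**Theorem 2.** For `Rewind SGD`, Theorem 1 and Corollary 1 hold with $\|\nabla f(\hat x)\|_1$ replaced by $\sqrt d\,\|\nabla f(\hat x)\|_2$.

Now let the parameter be a matrix $X\in\mathbb R^{m\times n}$ with $n\le m$ and $d=mn$. Assumptions 1 and 2 are read in the Frobenius norm, and $\|\cdot\|_{\mathcal S_1}$ denotes the nuclear norm.

**Corollary 2.** Let $\varepsilon\ge C_0m^{1/4}n^{3/4}\sqrt{L\Delta}$, and tune `Rewind SGD` as in Corollary 1 with $\sqrt m\,\varepsilon$ in place of $\varepsilon$. Then $\mathbb E\|\nabla f(\hat X)\|_{\mathcal S_1}\le\varepsilon$. The costs are those of Corollary 1 with

$$\Gamma=\frac{nL\delta_0}{\varepsilon^2},\qquad S=\frac{\sqrt n\,\sigma}{\varepsilon},\qquad\eta=\frac{mn^2L\Delta}{\varepsilon^2}.$$

In particular, at full depth and for $\eta\le1$, the expected number of calls is

$$\mathcal O\left[\frac{mn^2L\delta_0}{\varepsilon^2}+\frac{mn^{5/2}L\delta_0\sigma}{\varepsilon^3}+\frac{mn^2\sigma^2}{\varepsilon^2}\right].$$

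**Discussion.** For this criterion, the leading term stated by Petrov et al. (2025) for `JAGUAR Muon` is $m^{9/2}n^6L\delta_0\sigma^2/\varepsilon^4$. Our method meets the criterion without orthogonalizing its updates.

### 3.4 A Lower Bound on Memory

**Theorem 3.** Let $\|\cdot\|$ be the $\ell_1$ norm, the $\ell_2$ norm or the nuclear norm, and put $\chi=d$, $1$ or $n$, respectively. Suppose an $M$-bit method achieves $\mathbb E\|\nabla f(\hat x)\|\le\varepsilon$ for every convex $L$-smooth $f$ with $f(0)-f^*\le\delta_0$, given exact function values. Then

$$M\ge d\left(\log_2\frac{\chi L\delta_0}{\varepsilon^2}-4\right).$$

**Discussion.** If $\Gamma\to\infty$ and $d\ge\ell^3$, our methods use $(1+o(1))$ times the least possible memory, for all three criteria. We do not know whether the triple logarithm is necessary at the exact rate $\varepsilon^{-3}$.

## Appendix A. Proofs for Algorithm 1

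Throughout, $\bar\Delta\le\sqrt d$, which is the condition on $\tau$ in Theorem 1. We write $e_t:=|v^t-\nabla F(x^t)|_2$.

### A.1 Technical Lemmas

**Lemma 2 (Finite differences).** For all $y,y'$,

$$[\![\phi(y)-g(y)]\!]\le\bar\sigma+\bar\Delta+3,\qquad[\![\phi(y)-\phi(y')]\!]\le|y-y'|_2+2\bar\Delta+5.$$

If $|y|_2\le5T$, then also $|g(y)-\nabla F(y)|_2\le5$.

*Proof.* Define $Z$ like $\hat Z$, with $F$ in place of $\hat F$. With $\mathbf e_i$ the $i$-th basis vector,

$$Z_i(y)=\frac12\int_{-1}^1\partial_iF\big(y+u+(a-u_i)\mathbf e_i,\xi\big)\,da .$$

Condition on $u$. By Assumption 1 and Minkowski's inequality, $Z_i(y)-\partial_iF(y+u,\xi)$ has $L^2$ norm at most $\frac12\int_{-1}^1|a-u_i|\,da=1$. Moreover, $[\![\nabla F(y+u,\xi)-\nabla F(y,\xi)]\!]\le1$. Together with Assumption 3, this gives

$$[\![Z(y)-\nabla F(y,\xi)]\!]\le2,\qquad[\![\hat Z(y)-\nabla F(y,\xi)]\!]\le\bar\Delta+2.\tag{4}$$

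The mean minimizes the mean squared deviation, and clipping is $1$-Lipschitz. Hence

$$[\![\phi(y)-g(y)]\!]\le[\![\phi(y)-\operatorname{clip}_U\nabla F(y)]\!]\le1+[\![\hat Z(y)-\nabla F(y)]\!]\le\bar\sigma+\bar\Delta+3.$$

The second claim follows from (4), Assumption 1 and $|\lfloor a\rfloor-\lfloor a'\rfloor|\le|a-a'|+1$.

For the last claim, put $\zeta(u)=\mathbb E_\xi[\hat F(y+u,\xi)-F(y+u,\xi)]$. Then $|\zeta|\le\bar\Delta$ and $\mathbb E[\hat Z_i-Z_i]=\mathbb E[u_i\zeta(u)]$. The functions $u_i$ are orthonormal, so Bessel's inequality gives $\|\mathbb E[\hat Z-Z]\|_2\le\bar\Delta\le\sqrt d$. By (4), $|\mathbb E\hat Z(y)-\nabla F(y)|_2\le3$.

Smoothness gives $|\nabla F(y)|_2\le\sqrt{2\bar\delta}+5T$, and therefore $\mathbb E\hat Z_i^2\le d[\![\hat Z]\!]^2\le U$. Since $|a-\operatorname{clip}_Ua|\le a^2/U$, clipping changes each coordinate of the mean by at most $1$. The floor changes it by at most another $1$. ∎

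**Lemma 3 (Stable rounding).** If $\theta=\operatorname{off}_j(a)$, then for every $a'\in\mathbb R^d$,

$$\big|\lfloor a'+\theta\rfloor-\lfloor a+\theta\rfloor\big|_1\le2^{-j}+3\cdot2^j|a'-a|_1 .$$

*Proof.* Each index satisfies (3) for exactly one candidate offset. So at most $2^{-j}d$ indices satisfy it for $\theta$. At every index the floors differ by at most $|a_i'-a_i|+1$. If (3) fails and the floors differ, then $1\le2^{j+1}|a_i'-a_i|$. Averaging over $i$ gives the claim. ∎

**Lemma 4 (Step lemma).** At every iteration, $G_t<256\gamma_t$ and $|x^{t+1}-x^t|_2\le5\gamma_t$, and

$$\gamma_t|\nabla F(x^t)|_p\le\frac8d\big(F(x^t)-F(x^{t+1})\big)+969+\frac92e_t^2 .\tag{5}$$

*Proof.* We drop the index $t$ and put $z=x^{t+1}-x^t$. The definition of $\gamma$ gives $G<256\gamma$. Hence $|s|_2\le4$ for both values of $p$. Rounding moves each coordinate by at most $\gamma/2$, so

$$|z|_2\le5\gamma,\qquad(v,z)\le-\gamma(v,s)+\gamma G/2.$$

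By smoothness and Young's inequality,

$$\frac{F(x^{t+1})-F(x^t)}d\le(v,z)+|z|_2^2+\frac{e^2}2\le-\gamma(v,s)+\frac{\gamma G}2+25\gamma^2+\frac{e^2}2 .\tag{6}$$

Suppose $G\ge128$, so that $\gamma\le G/128$. For $p=1$ we have $(v,s)=G$. For $p=2$ we have $(v,s)\ge G^2/(64\gamma)-|v|_1\ge G$. Thus (6) is at most $-\gamma G/4+e^2/2$.

Suppose $G<128$. Then $\gamma=1$ and $(v,s)\ge0$, so (6) is at most $-\gamma G/4+121+e^2/2$.

In both cases $\gamma G\le\frac4d(F(x^t)-F(x^{t+1}))+484+2e^2$. Since $\gamma^2\le1+\gamma G$,

$$\gamma|\nabla F(x^t)|_p\le\gamma G+\gamma e\le2\gamma G+\tfrac12+\tfrac12e^2,$$

and (5) follows. ∎

We call the replacement of one level in lines 2–3 a *build*.

**Lemma 5 (Schedule).** The following hold on every execution.

(i) An epoch has at most $K$ iterations and at most $2^{b_j}$ builds of level $j$.

(ii) A build is recalled at most once, and with the same anchors with which it was recorded.

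(iii) If the build of level $j$ in force at iteration $t$ was made at iteration $t'$, then $|x^t-x^{t'}|_2\le5K_j$.

(iv) Given the anchors of a build of level $j$, we have $[\![\psi_j-\mathbb E\psi_j]\!]\le V_j$.

*Proof.* Within an epoch, $\lambda_t$ is a strictly increasing integer in $[0,K)$. Level $j$ is built once for each value taken by $\lfloor\lambda_t/K_j\rfloor$. This proves (i).

Since $K_j$ divides $K_{j-1}$, we have $j\in I_t$ whenever $j-1\in I_t$. So neither anchor of a build changes before that build is replaced. This proves (ii).

In (iii) we have $\lambda_t-\lambda_{t'}<K_j$, and Lemma 4 applies.

For $j\ge1$, (iii) gives, at the time of the build,

$$|y_j-y_{j-1}|_2\le H_j+5K_{j-1}+H_{j-1}\le3\cdot4^jK_{j-1}.$$

Lemma 2 now gives (iv), and it covers $j=0$ directly. ∎

**Lemma 6 (Readings).** Fix the anchors of a build of level $j$ and put $\mu=\mathbb E\psi_j/h_j$. For one reading at each coordinate, let

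$$A_i=\max\{|q_i^--\mu_i|,|q_i^+-\mu_i|\},\qquad Y=4^j|A|_2 .$$

Then $\mathbb EY^{2r_j}\le4^{-r_j}$. Moreover, for any fixed offset, the vectors $w$ and $w'$ returned by Record and Recall satisfy

$$[\![w'-w]\!]\le6\cdot2^{-(b_j+j+1)}.$$

*Proof.* Write $r=r_j$ and $k=4r+1$. Let $\varsigma_i$ be the standard deviation of one batch average at coordinate $i$. By Lemma 5(iv),

$$|\varsigma|_2\le\frac{V_j}{h_j\sqrt{B_j}}\le\frac{4^{-j}}{12}.$$

If $A_i>a$, then at least $r+1$ of the $k$ averages deviate from $\mu_i$ by more than $a$. By Chebyshev's inequality and independence,

$$\mathbb P(A_i>a)\le2^k(\varsigma_i/a)^{2r+2}\le(4\varsigma_i/a)^{2r+2}.$$

Integrating gives $\mathbb EA_i^{2r}\le(r+1)(4\varsigma_i)^{2r}\le(6\varsigma_i)^{2r}$. Minkowski's inequality in $L^r$, applied to $\frac1d\sum_iA_i^2$, yields $\mathbb E|A|_2^{2r}\le(6|\varsigma|_2)^{2r}$. This is the first claim.

For the second claim, fix a coordinate and omit its index. Let $q^\pm,A$ come from the recorded reading, and let $\tilde q^0,\tilde A$ come from the recall reading. Put $z=\lfloor\tilde q^0+\theta\rfloor$.

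If $\tilde q^0\in[q^-,q^+]$, then $w\le z\le w+R$, and so $w'=w$. In every case $w'\in[z-R,z]$, so

$$|w'-w|\le|z-w|+R\le(A+\tilde A+1)+(2A+1).$$

Let $c$ be a $3/8$-quantile of a batch average. The event $\tilde q^0<q^-$ requires one of two events:

- $q^->c$. Then at most $k/4$ averages are at most $c$, although each is so with probability at least $3/8$.
- $\tilde q^0<c$. Then at least $k/2$ averages are below $c$, although each is so with probability at most $3/8$.

By Hoeffding's inequality, each event has probability at most $\exp(-k/32)$. The event $\tilde q^0>q^+$ is symmetric. Hence $\mathbb P(w'\ne w)\le4\exp(-r/8)$.

The Cauchy–Schwarz inequality and the bound $6\varsigma_i$ on the $L^4$ norms of $A_i$ and $\tilde A_i$ give

$$\mathbb E(w_i'-w_i)^2\le2\exp(-r/16)\,(24\varsigma_i+2)^2 .$$

Since $24|\varsigma|_2+2\le4$, averaging over $i$ gives $[\![w'-w]\!]\le4\sqrt2\exp(-r/32)\le6\cdot2^{-(b_j+j+1)}$. ∎

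**Lemma 7 (Golomb–Rice coding).** Let $z\in\mathbb Z^d$ satisfy $|z|_1\le c$, where $c>0$ is known. If $c\ge1$, then $z$ can be stored in $d(\log_2c+4)$ bits. If $c<1$, it can be stored in $cd(\log_2(1/c)+6)+\lceil\log_2(d+1)\rceil$ bits.

*Proof.* For $c\ge1$, put $b=\lceil\log_2c\rceil$. For each entry write its sign, the $b$ lowest bits of $|z_i|$, and $\lfloor|z_i|/2^b\rfloor$ in unary with a terminator. The total length is at most $d(b+2)+d$.

For $c<1$ there are at most $cd$ nonzero entries. Write their number first. The gaps between their positions sum to at most $d$. Encode the gaps as above, without signs and with $b=\lceil\log_2(1/c)\rceil$, in at most $cd(b+2)$ bits. The signs and unary magnitudes of the nonzero entries take at most $3cd$ bits. ∎

### A.2 Proof of Lemma 1

**One epoch.** Condition on everything before a given epoch of the full run.

For the analysis, draw the recall readings of each build at the time of the build, and hide them from the algorithm until they are needed. By Lemma 5(ii), this does not change the law of the run. Given the history up to the choice of a build's anchors, its pilot, recorded and recall readings are independent. Its offset depends only on the pilot. Thus Lemma 6 applies conditionally to each build. We assign the value $0$ to all quantities of builds that do not occur.

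Let $W$ be the largest value of $Y$ over the pilot and recorded readings of the epoch. Let $\Sigma$ be the sum of $|w'-w|_2$ over its builds. Lemmas 5(i) and 6 give, for $a\ge1$,

$$\mathbb P(W>a)\le\sum_j2^{b_j+1}(2a)^{-2r_j}\le\frac1{8a^4},\qquad(\mathbb E\Sigma^2)^{1/2}\le\sum_j6\cdot2^{-j-1}\le6.\tag{7}$$

In particular, $\mathbb EW^2\le9/8$.

Consider an iteration $t$ of the epoch. Let $w_j$ and $\mu_j$ belong to the builds in force at $t$. Line 3 gives

$$v^t=\sum_{j=0}^Jh_jw_j+\sum_{\text{replaced builds}}h_j(w-w'),$$

where the second sum is over this epoch and $j$ denotes the level of the build.

Since $K_J=1$, level $J$ is built at every iteration, so $y_J=x^t$. By (2), $\sum_jh_j\mu_j=g(x^t)$. Also $|w_j-\mu_j|_2\le1+W$, and $|x^t|_2\le5\Lambda_t<5T$ by Lemma 4. Lemma 2 and $\sum_jh_j\le3$ yield

$$e_t\le8+3W+\Sigma .\tag{8}$$

By (7), the maximum over the epoch satisfies

$$\mathbb E\max_te_t^2\le18^2=324.\tag{9}$$

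**Overflows.** Call the epoch *good* if $W\le1$ and $\Sigma\le18$, and *bad* otherwise. By (7), it is bad with conditional probability at most $1/8+1/9<1/4$.

In a good epoch, the recorded vectors $q^\pm$ of a build of level $j$ are within $2\cdot4^{-j}$ of its pilot medians in $|\cdot|_2$. Applying Lemma 3 to each of them gives

$$|R_j|_1\le2\big(2^{-j}+6\cdot2^{-j}\big)=14\cdot2^{-j}.$$

Suppose the preceding epoch is good as well. Then (8) gives $e_{t-1},e_t\le29$ for every iteration $t$ of the current epoch. By smoothness and Lemma 4,

$$G_t\le G_{t-1}+e_{t-1}+5\gamma_{t-1}+e_t\le(256+5+58)\gamma_{t-1}<512\gamma_{t-1}.$$

So an epoch can overflow only if it is the first, is bad, or follows a bad epoch.

**All epochs.** Apart from the last one, at most $T/K$ epochs end because $\lambda_{t+1}\ge K$. If $n_{\rm bad}$ counts the bad epochs, then

$$n_{\rm ep}\le2+T/K+2n_{\rm bad}.$$

We have $n_{\rm ep}\le T$, and whether an epoch occurs is decided before it starts. Therefore $\mathbb En_{\rm bad}\le\mathbb En_{\rm ep}/4$. It follows that $\mathbb En_{\rm ep}\le4+2T/K\le6T/K$.

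By the same conditioning, (9) and Lemma 5(i) give $\mathbb E\sum_te_t^2\le324K\,\mathbb En_{\rm ep}\le1944T$. ∎

### A.3 Proof of Theorems 1 and 2

**(a) Accuracy.** The variable $\nu$ is independent of the full run. Given that run, $x^t$ is selected with probability at most $\gamma_t/T$. There are at most $T$ iterations. Summing (5) and applying Lemma 1 gives

$$\mathbb E|\nabla F(\hat x/\tau)|_p\le\frac{8\bar\delta}T+969+\frac92\cdot1944\le\frac{8\bar\delta}T+10^4 .$$

Multiply by $dL\tau$. The left side becomes $\mathbb E\|\nabla f(\hat x)\|_1$ for $p=1$, and $\sqrt d\,\mathbb E\|\nabla f(\hat x)\|_2$ for $p=2$.

**(b) Oracle calls.** A build uses at most three readings per coordinate. By Lemma 5(i), an epoch costs $\mathcal O(d\sum_j2^{b_j}r_jB_j)$ calls. The term $j=0$ of this sum is $\mathcal O(\bar\sigma^2+\bar\Delta^2+1)$.

For $j\ge1$, put $\beta_j=\kappa(2/3)^{J-j}$. The restriction on $J$ gives $\beta_j\ge(3/2)^{j-1}$. Hence $2^j\le2\beta_j^2$ and $r_j=\mathcal O(\beta_j)$, so

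$$2^{b_j}r_jB_j=\mathcal O\big(\beta_j^{21}\,2^{b_j-2b_{j-1}}K^2+\beta_j^{13}K\bar\Delta^2\big).$$

- For $j=1$, the first summand is $\mathcal O(4^{\beta_1}K^2)=\mathcal O(K^{2+2\alpha})$.
- For $j\ge2$, we have $b_j-2b_{j-1}\le1-\beta_j/3$. The $\beta_j$ are at least $1$ and grow geometrically, so the first summands total $\mathcal O(K^2)$.
- The second summands total $\mathcal O(\kappa^{13}K\bar\Delta^2)$.

Thus every epoch costs $\mathcal O[d(\bar\sigma^2+K^{2+2\alpha}+\kappa^{13}K\bar\Delta^2)]$ calls. Multiplying by $\mathbb En_{\rm ep}\le6T/K$ proves (b).

**(c) Memory.** Fix an iteration $t$ and put $\gamma=\gamma_{t-1}$, so that $1\le\gamma\le T$.

During line 3 we keep the running sums of $|v_i^t|^p$ and of the new $R_{j,i}$. As soon as one of them shows that $t$ overflows, we store zeros in place of the current and all later new entries of $v$, $R_j$ and $\rho_j$. We still compute each $v_i^t$ and use it to update $G_t$ and $s^t$. The run is unchanged, because an overflow is followed by a reset.

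The state consists of the following items, encoded by Lemma 7.

1. *Iterate and estimator.* The vector $x^t/\gamma$ is integral, and $|x^t/\gamma|_1\le5T/\gamma$. The unvisited entries of $v$ are zero or come from $v^{t-1}$, so they contribute less than $256\gamma$ to $|v|_1$. The stored visited entries contribute at most $512\gamma$. Since $1/h_J\le2J$, the integer vector $v/h_J$ satisfies $|v/h_J|_1\le1536J\gamma$. The two vectors together take at most
$$d\Big(\log_2\frac{5T}\gamma+\log_2(1536J\gamma)+8\Big)=d\big(\log_2T+\log_2J+\mathcal O(1)\big)\ \text{bits}.$$

2. *Previous iterate.* It is needed only if $t$ does not open an epoch. In that case $t-1$ did not overflow, so $\gamma\le4\gamma_{t-2}$. Both stepsizes are powers of two, and $x^{t-1}\in\gamma_{t-2}\mathbb Z^d$. Hence $4(x^{t-1}-x^t)/\gamma$ is an integer vector with $|\cdot|_1\le20$. It takes $\mathcal O(d)$ bits.

3. *Anchors.* For $t'\in\{t-1,t\}$ in the current epoch and $j<J$, represent the anchor in force at $t'$ by its offset $\vartheta_j$ and the integer vector
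$$y_j/H_j-\lfloor x^{t'}/H_j+\vartheta_j\rfloor .$$
By Lemmas 3 and 5(iii), this vector has $|\cdot|_1\le2^{-j}+15\cdot2^jK_j/H_j=16\cdot2^{-j}$. Since $\sum_j(j+1)2^{-j}$ converges, all anchors take $\mathcal O(d+J\log(d+1))$ bits.

4. *Checksums.* Every stored $R_j$, old or new, satisfies $|R_j|_1\le16\cdot2^{-j}$, and $0\le\rho_j\le R_j$. So the checksums also take $\mathcal O(d+J\log(d+1))$ bits.

5. *Directions.* The vector $u$ takes $d$ bits. For $p=1$, the signs in $s^t$ take $2d$ bits. For $p=2$, let $\gamma'$ be the stepsize that line 4 would give from the visited entries alone. We store $\operatorname{trunc}(v_i^t/(64\gamma'))$ for those entries, and this vector has $|\cdot|_2\le4$. Each time $\gamma'$ doubles, we halve and truncate the stored entries. This is exact, because $\operatorname{trunc}(\operatorname{trunc}(a)/2)=\operatorname{trunc}(a/2)$. The sweep therefore produces $s^t$ in $\mathcal O(d)$ bits.

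6. *Scalars.* These are the batch sums of the current reading, the offset counters, the offsets, the running sums, the current coordinate's values, the clocks, $\gamma$, $\nu$ and the loop indices. Since $r_j=\mathcal O(\kappa)$ and $2^J\le2\kappa^2$, there are $\mathcal O(\kappa^2)$ of them. The entries of $\phi$ are integers in $[-U,U]$. So each scalar is an integer of size $U^{\mathcal O(1)}$ times a known factor, and together they take $\mathcal O(\log^3U)$ bits.

Adding the six items proves (c). ∎

### A.4 Proof of Corollaries 1 and 2

The tuning gives $\bar\sigma=C_0S$, $\bar\Delta=C_0^2\eta\le\sqrt d$, $\bar\delta=C_0^2\Gamma$ and $T=\Theta(\Gamma)$. Each term in Theorem 1(a) is at most $\varepsilon/2$.

By the choice of $K$,

$$T\bar\sigma^2/K=\mathcal O(\Gamma S+S^2),\qquad TK^{1+2\alpha}=\mathcal O\big(\Gamma(1+S)K^{2\alpha}\big).$$

At full depth, $\alpha\kappa<3/2$, so $K^{2\alpha}<8$. Also $J=\mathcal O(\log_2\log_2(4+\Gamma))$, because $K\le T$. At fixed depth, either $J=J_0$, or $J<J_0$ and the depth is full.

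The noise term in Theorem 1(b) is $\mathcal O[d\Gamma\eta^2\log^{13}(2+S)]$. For $\eta\le1$ this is $\mathcal O[d\Gamma(1+S)]$. Finally, $\log U=\mathcal O(\ell)$. This proves Corollary 1 for both values of $p$.

For Corollary 2, Theorem 2 gives $\sqrt{mn}\,\mathbb E\|\nabla f(\hat X)\|_F\le\sqrt m\,\varepsilon$. It remains to use $\|\cdot\|_{\mathcal S_1}\le\sqrt n\,\|\cdot\|_F$. ∎

## Appendix B. Proof of Theorem 3

Let $\mathcal B$ be the unit ball of $\|\cdot\|$, and let $\mathcal B^\circ$ be the unit ball of the dual norm. For $z\in\frac{\delta_0}{2\varepsilon}\mathcal B^\circ$, define

$$f_z(x)=\max_{a\in2\varepsilon\mathcal B}\Big\{\langle a,x-z\rangle-\frac{\|a\|_2^2}{2L}\Big\}.$$

This function is convex and nonnegative, and $f_z(0)\le\delta_0$. Its gradient is the unique maximizer, which is the Euclidean projection of $L(x-z)$ onto $2\varepsilon\mathcal B$. Hence $f_z$ is $L$-smooth.

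If $\|\nabla f_z(x)\|\le\varepsilon$, the projection is an interior point, so it equals $L(x-z)$. Thus $\|x-z\|\le\varepsilon/L$.

The method has at most $2^M$ possible outputs, and for each $z$ one of them must satisfy $\|\nabla f_z(x)\|\le\varepsilon$. So $2^M$ translates of $\frac\varepsilon L\mathcal B$ cover $\frac{\delta_0}{2\varepsilon}\mathcal B^\circ$. Comparing volumes gives

$$2^M\ge\Big(\frac{L\delta_0}{2\varepsilon^2}\Big)^d\,\frac{\operatorname{vol}\mathcal B^\circ}{\operatorname{vol}\mathcal B}.$$

It suffices to show that the volume ratio is at least $(\chi/8)^d$. For $\ell_2$ the ratio is $1$. For $\ell_1$ it is $d!\ge(d/3)^d$.

For the nuclear norm, let $\mathcal B_F$ be the Frobenius unit ball. The Blaschke–Santaló inequality for centrally symmetric convex bodies states that $\operatorname{vol}\mathcal B\cdot\operatorname{vol}\mathcal B^\circ\le(\operatorname{vol}\mathcal B_F)^2$. So the ratio is at least $(\operatorname{vol}\mathcal B^\circ/\operatorname{vol}\mathcal B_F)^2$.

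Let $Q$ be a standard Gaussian $m\times n$ matrix. Then $\Theta=Q/\|Q\|_F$ is uniform on the Frobenius sphere and independent of $\|Q\|_F$. The standard bounds $\mathbb E\|Q\|_{\rm op}\le\sqrt m+\sqrt n$ and $\mathbb E\|Q\|_F\ge\sqrt{mn/2}$ give $\mathbb E\|\Theta\|_{\rm op}\le\sqrt{8/n}$. By polar coordinates and Jensen's inequality,

$$\frac{\operatorname{vol}\mathcal B^\circ}{\operatorname{vol}\mathcal B_F}=\mathbb E\|\Theta\|_{\rm op}^{-d}\ge(n/8)^{d/2}.$$

Squaring completes the proof. ∎

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- C. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development*, 1973.
- Z. Cai, H. Chen, G. Zhu. AdaMeZO: Adam-style zeroth-order optimizer for LLM fine-tuning without maintaining the moments. arXiv:2605.00650, 2026.
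- P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, D. Alistarh. New bounds for distributed mean estimation and variance reduction. *ICLR*, 2021.
- C. De Sa et al. High-accuracy low-precision training. arXiv:1803.03383, 2018.
- T. Dettmers, M. Lewis, S. Shleifer, L. Zettlemoyer. 8-bit optimizers via block-wise quantization. *ICLR*, 2022.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- T. Gautam, Y. Park, H. Zhou, P. Raman, W. Ha. Variance-reduced zeroth-order methods for fine-tuning language models. arXiv:2404.08080, 2024.
- S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- K. Ji, Z. Wang, Y. Zhou, Y. Liang. Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization. *ICML*, 2019.
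- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: Quantized training without full-precision master weights. arXiv:2601.22101, 2026.
- E. Petrov, G. Evseev, A. Antonov, A. Veprikov, N. Bushkov, S. Moiseev, A. Beznosikov. Leveraging coordinate momentum in SignSGD and Muon: Memory-optimized zero-order LLM fine-tuning. arXiv:2506.04430, 2025.
- A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.
- M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 1999.
- B. Woodworth, N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. *COLT*, 2019.
- A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Transactions on Information Theory*, 1976.
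- Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
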